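# Decomposition for Sums of Nondifferentiable Convex Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Once its parameter has adjusted to the scale of the problem, the ε-subgradient method of Bertsekas and Mitter [1] removes a fixed fraction of the remaining error at each iteration. The set $\partial_\varepsilon f(x)$ that it needs is rarely available. For a sum $f=f_1+\dots+f_N$ they proposed to treat the terms separately, using

$$\partial_\varepsilon f(x)\subset\partial_\varepsilon f_1(x)+\dots+\partial_\varepsilon f_N(x)\subset\partial_{N\varepsilon}f(x).$$

The guaranteed fraction then falls to order $1/N$, and the sets for the individual terms must still be described. We ask how much dependence on $N$ is unavoidable when each term involves few variables and is known only through evaluations.

Fix $k$, let $B=[-1,1]^k$, and consider the minimization of

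$$F(x)=f_0(x)+\sum_{i=1}^Nf_i(x_i),\qquad x=(x_1,\dots,x_N)\in B^N. \tag{1}$$

The *coupling* $f_0$ is a known closed proper convex function with domain in $B^N$. It may impose any convex constraints, such as equalities between shared variables, so (1) includes partially separable problems [2] with convex elements. The *terms* $f_i:R^k\to R$ are unknown convex functions with $|f_i(u)-f_i(v)|\le\|u-v\|_1$.

In one *sweep* an algorithm chooses a point of $B$ for every term, not necessarily satisfying the coupling. It then receives the value of each term and a subgradient, given by a fixed selection. Let $S_k(N,\varepsilon)$ be the number of sweeps that a randomized algorithm needs, for the worst coupling and terms, to find $x$ with $F(x)\le\min F+\varepsilon$ with probability at least $2/3$. Throughout, $N\ge2$, $0<\varepsilon\le1/3$, $\lambda=\log(N/\varepsilon)$, and constants may depend on $k$.

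The paper has two aims. The first is to show that for $k\le2$ the dependence on $N$ is only polylogarithmic. We give a deterministic algorithm that uses $O(\lambda^6)$ sweeps and solves $O(\lambda)$ master problems. These are linear programs when $f_0$ is polyhedral. The second aim is to show that polynomial dependence begins at $k=3$, and to measure it. If $\varepsilon$ is constant or inverse polynomial in $N$, we prove

$$S_3=N^{1/6+o(1)},\qquad S_4=N^{1/4+o(1)},$$

and for every fixed $k\ge3$

$$N^{\frac12-\frac1k-o(1)}\le S_k\le N^{\frac12-\frac1{2k-2}+o(1)}.$$

The results for $k\ge3$ concern information only. The upper bounds place no limit on computation between sweeps, and the coupling in the lower bound is the indicator of the convex hull of exponentially many known points.

Cutting plane methods [3] solve (1) in about $N$ sweeps. Interior point methods with universal barriers [4] take about $\sqrt N$ iterations (see [5, Sec. 1.2]), which is the best earlier general bound known to us. The results above improve on that exponent for every fixed $k$. Dong, Jiang, Lee, Padmanabhan and Ye [5] use a nearly linear *total* number of evaluations, selected adaptively. Our lower bound shows that for $k\ge3$ these cannot in general be arranged in polylogarithmically many sweeps.

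The case $k=1$ with linear constraints is monotropic programming [6]. Hochbaum and Shanthikumar [7] reduced it to linear programs whose size depends on the subdeterminants of the constraints. For larger blocks, ε-descent and inner and outer linearization are developed in [8, 9]. The lower bounds for parallel convex minimization in [10, 11] rely on unknown functions of many variables.

## 2. A Primal-Dual Algorithm for Terms of Two Variables

We begin with three tools that apply for every $k$.

*Duality.* For $i\ge1$ let $f_i^*(y)=\max_{x\in B}\{\langle y,x\rangle-f_i(x)\}$. This function satisfies the same Lipschitz condition as $f_i$. With $f_0^*$ the usual conjugate, put

$$F^\circ(y)=f_0^*(-y)+\sum_if_i^*(y_i),\qquad y\in B^N.$$

Then $F(x)+F^\circ(y)\ge0$. By [12, Th. 23.8], for each minimizer $x$ of $F$ there is a $y\in B^N$ with

$$y_i\in\partial f_i(x_i),\qquad -y\in\partial f_0(x), \tag{2}$$

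and for this pair $F(x)+F^\circ(y)=0$.

*Probes.* Let $g$ be $f_i$ or $f_i^*$ minus an affine function with slope in $B$, and let $Q\subset B$ be compact and convex. A *probe* of $Q$ at level $c$ with tolerance $\sigma$ either returns a point of $Q$ with $g\le c+\sigma$, or establishes that $g>c$ on $Q$.

A probe costs $O(\log^2(1/\sigma))$ evaluations of $f_i$. Indeed, the center of gravity method [3] reaches accuracy $O(\eta)$ after $O(\log(1/\eta))$ cuts. Each cut may come from an affine minorant that is only within $\eta$ of the function at the current point, since it then discards no point that is better by more than $\eta$. Such a minorant of $f_i^*$ is obtained from one inner run on $f_i$. The same argument applies when $f_i$ itself is available only through such minorants, provided $\eta\le\sigma/100$.

*Cells.* Given $\bar x\in B$ and $\gamma,\sigma\in(0,1)$, the *central cell* about $\bar x$ is $\{x\in B:\|x-\bar x\|_\infty\le\sigma\}$. The other *cells* are the sets

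$$\{x\in B:\ \phi(x-\bar x)=\|x-\bar x\|_\infty\in[\varrho,(1+\gamma)\varrho]\}, \tag{3}$$

where $\phi$ is a coordinate function or its negative and $\varrho=\sigma(1+\gamma)^m\le2$, $m=0,1,\dots$. These $O(\gamma^{-1}\log(2/\sigma))$ convex sets cover $B$.

Now let $k=2$. The case $k=1$ is covered by adding a dummy variable. Suppose that $F(\bar x)+F^\circ(\bar y)\le\Delta\le4N$, and put $\gamma=1/24$, $\sigma=\Delta/(72N)$ and

$$g_i(u)=f_i(u)+f_i^*(\bar y_i)-\langle\bar y_i,u\rangle,\qquad g_0(x)=f_0(x)+f_0^*(-\bar y)+\langle\bar y,x\rangle .$$

These functions are nonnegative on $B$ and $B^N$ respectively, and

$$F(x)+F^\circ(\bar y)=g_0(x)+\sum_ig_i(x_i). \tag{4}$$

The constant $f_i^*(\bar y_i)$ is computed to sufficient accuracy by one inner run.

In a cell (3) about $\bar x_i$, define the *slope* of a point $u$ as the other coordinate of $u-\bar x_i$ divided by $\phi(u-\bar x_i)$. Probe each such cell at each level $c=\sigma(1+\gamma)^m\le2\Delta$. If a point is returned, bisect on the slope, probing the parts of the cell where the slope is below or above a threshold. This gives points $p^-,p^+$ of the cell with $g_i\le c+\sigma$ such that every point $u$ of the cell with $g_i(u)\le c$ satisfies

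$$\operatorname{slope}(p^-)-\sigma\le\operatorname{slope}(u)\le\operatorname{slope}(p^+)+\sigma. \tag{5}$$

Let $P_i$ consist of $\bar x_i$ and all these points. Given values $\hat f_i(p)\in[f_i(p),f_i(p)+\sigma]$, define

$$\tilde f_i(u)=\min_\mu\Big\{\sum_{p\in P_i}\mu_p\hat f_i(p)+\Big\|u-\sum_{p\in P_i}\mu_pp\Big\|_1\Big\},$$

where $\mu$ ranges over probability vectors. Then $\tilde f_i\ge f_i$. The *master problem* is to minimize $\tilde F=f_0+\sum_i\tilde f_i$.

**Proposition 1:** Every solution $x$ of the master problem satisfies $F(x)\le\min F+\Delta/4$.

**Proof:** Let $x^*$ minimize $F$, and put $x^\gamma=\bar x+(x^*-\bar x)/(1+\gamma)$. Let $\tilde g_i=g_i+\tilde f_i-f_i$. Both $g_i$ and $\tilde g_i$ have Lipschitz constant 2 for $\|\cdot\|_1$. We claim that

$$\tilde g_i(x_i^\gamma)\le(1+\gamma)g_i(x_i^*)+2\gamma g_i(\bar x_i)+9\sigma. \tag{6}$$

If $x_i^*$ is in the central cell, then $\tilde g_i(x_i^\gamma)\le g_i(\bar x_i)+5\sigma\le g_i(x_i^*)+9\sigma$.

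Otherwise take a cell containing $x_i^*$ and the least level $c\ge g_i(x_i^*)$. This level exists because $g_i(x_i^*)\le\Delta$ by (4), and $c\le(1+\gamma)g_i(x_i^*)+\sigma$. By (5), changing the other coordinate of $x_i^*$ by at most $2\sigma$ gives a point $u$ on the ray from $\bar x_i$ through some $p\in[p^-,p^+]$. By (3),

$$\bar x_i+\frac{u-\bar x_i}{1+\gamma}=(1-\tau)\bar x_i+\tau p,\qquad 1-2\gamma\le\tau\le1.$$

At this point $\tilde g_i\le2\gamma g_i(\bar x_i)+c+2\sigma$. Moving to $x_i^\gamma$ adds at most $4\sigma$, which proves (6).

By convexity, $g_0(x^\gamma)\le g_0(x^*)+\gamma g_0(\bar x)$. Adding the inequalities (6) and using (4),

$$\tilde F(x^\gamma)\le\min F+3\gamma\Delta+9N\sigma=\min F+\Delta/4.$$

Finally $F(x)\le\tilde F(x)\le\tilde F(x^\gamma)$. Q.E.D.

The construction and the proof apply equally to $F^\circ$, with the roles of $\bar x$ and $\bar y$ exchanged. The level sets being approximated are then the ε-subdifferentials of $f_i|_B$ at $\bar x_i$, intersected with $B$, for a geometric sequence of values of ε. This leads to the following algorithm.

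1) Let $\bar x$ minimize $f_0$, and set $\bar y=0$, $\Delta=4N$.

2) Form and solve the master problems for $F$ and $F^\circ$. Replace $(\bar x,\bar y)$ by their solutions and $\Delta$ by $\Delta/2$. Repeat until $\Delta\le\varepsilon$.

**Proposition 2:** For $k\le2$ the algorithm finds a pair with $F(\bar x)+F^\circ(\bar y)\le\varepsilon$ in $O(\lambda)$ iterations and $O(\lambda^6)$ sweeps. Each master problem uses $O(\lambda^2)$ points per term.

**Proof:** The initial gap is $\sum_i(f_i(\bar x_i)-\min_Bf_i)\le4N$. By Proposition 1 each iteration preserves the inequality $F(\bar x)+F^\circ(\bar y)\le\Delta$. There are $O(\lambda^2)$ pairs of a cell and a level, and each takes $O(\lambda)$ probes of $O(\lambda^2)$ evaluations. All terms are processed simultaneously. Q.E.D.

For example, Lipschitz convex costs $f_{ab}(w_a,w_b)$ on the edges of an arbitrary graph can be minimized over any polytope of scalar node variables by logarithmically many linear programs. Neither the number of programs nor the number of points per term depends on subdeterminants of the constraints.

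## 3. Upper Bounds for Terms of Three or More Variables

Let $k\ge3$. We use the minimax theorem to pass to instances drawn from a known distribution, as was done for bandit problems in [13].

After one sweep we may assume $f_i(0)=0$. Add $\frac\delta2|x|^2$ to $f_0$, where $|\cdot|$ is the Euclidean norm and $\delta=\varepsilon/(2kN)$. Let $\eta=(\varepsilon/N)^C$ with $C$ large. We evaluate the terms only on a fine grid. Each answer is rounded down on $B$ to one of a fixed finite list of affine functions with slopes in $B$. The grid and the list are chosen so that, at every point of $B$, the rounded answer from the nearest grid point is within $\eta$ of $f_i$.

The table $\theta$ of all rounded answers takes finitely many values. Replace each $f_i$ by the maximum of its entries in the table. These changes cost at most $\varepsilon/2$, so it suffices to find an $\varepsilon/2$-minimizer for the *instance* $\theta$. Since there are finitely many instances, the minimax theorem reduces our task to succeeding with probability $2/3$ when $\theta$ has an arbitrary known law.

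The algorithm maintains the conditional law of $\theta$ given the answers. It sometimes *discards* a set of instances: it accepts failure on that set and conditions on the complement. Given the answers and no failure so far, $\theta$ has the maintained law.

Fix a pair (2) for each instance. For $i\le N$ define also $f_{N+i}=f_i^*$, $x_{N+i}=y_i$ and $y_{N+i}=x_i$, so that $y_i\in\partial f_i(x_i)$ for all $i\le2N$. A prime will mark a quantity belonging to a second instance $\theta'$, drawn independently from the maintained law. Put

$$G_i(\theta,\theta')=f_i'(x_i')-f_i(x_i)-\langle y_i,x_i'-x_i\rangle,\qquad i\le2N.$$

Fenchel's equality gives $G_i+G_{N+i}=\langle x_i'-x_i,y_i'-y_i\rangle$ for $i\le N$. By (2) and the strong convexity of $f_0$,

$$\sum_{i\le2N}G_i(\theta,\theta')\le-\delta|x-x'|^2, \tag{7}$$

where $x=(x_1,\dots,x_N)$.

Call $E\sum_i|G_i(\theta,\theta')|$ the *spread* of the law. Initially it is $O(N)$. By (2) for $\theta'$ and the Lipschitz condition,

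$$F(x')-F(x)\le2\sqrt{kN}\,|x-x'|.$$

Hence, once the spread is at most $\Delta_0=\delta\varepsilon^2/(100kN)$, the output $x'$ succeeds with probability at least $5/6$, by (7) and Markov's inequality. It remains to show how to halve a bound $\Delta$ on the spread, where $\Delta_0\le\Delta=O(N)$.

Let $\Lambda$ be a large constant times $\lambda^3$. We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$ with an absolute exponent, and call an event *rare* if its probability is $O(1/\Lambda)$. Let $\gamma$ be a fixed negative power of $\Lambda$, to be chosen below. The exponents in $\lesssim$ will not depend on that choice. Put $\sigma=\gamma\Delta/N$. The constant $C$ is chosen last, so that $\eta\le\sigma/100$.

*Reduction to cones.* Choose an instance $\theta^0$ for which

$$\alpha_i=G_i(\theta^0,\theta),\qquad\beta_i=G_i(\theta,\theta^0)$$

satisfy $E\sum_i(|\alpha_i|+|\beta_i|)\le2\Delta$. Discard the rare instances for which this sum exceeds $2\Lambda\Delta$. Let

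$$g_i(u)=f_i(u)-f_i^0(x_i^0)-\langle y_i^0,u-x_i^0\rangle,$$

so that $\alpha_i=g_i(x_i)$. Direct expansion and the subgradient inequality give

$$G_i(\theta,\theta')=\alpha_i'+\beta_i-\langle y_i-y_i^0,x_i'-x_i^0\rangle, \tag{8}$$

$$0\le g_i(u)+\beta_i-\langle y_i-y_i^0,u-x_i^0\rangle\qquad(u\in B). \tag{9}$$

A *block* is a triple $j=(i,Z,c)$. Here $i\le2N$, $Z$ is a cell about $x_i^0$, and $c$ is one of the levels $\pm\sigma(1+\gamma)^m$, taken up to a constant that bounds all $|\alpha_i|$. The number of blocks is $n=N\lambda^{O(1)}$. On a cell (3) put $\iota(u)=(u-x_i^0)/\varrho$. On the central cell let $\iota(u)$ be the first unit vector, $\phi$ the first coordinate, and $\varrho=0$. In both cases $\phi(\iota(u))\in[1,1+\gamma]$.

Each instance *uses* one block for each $i$, given by the first cell containing $x_i$ and the least level $c\ge\alpha_i$. Put $z_j=\iota(x_i)$ for that block and $z_j=0$ for the others. For every block let $K_j$ be the convex cone generated by $\{\iota(u):u\in Z,\ g_i(u)\le c+\sigma\}$, and let

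$$q_j=\big(c+\beta_i+\gamma|c+\beta_i|+3k\sigma\big)\phi-\varrho\,(y_i-y_i^0),\qquad\Gamma_j(\theta,\theta')=\langle q_j,z_j'\rangle .$$

The vectors $z_j$ and $q_j$ are bounded by a constant. We write $\Gamma_j^-=\max(0,-\Gamma_j)$.

**Proposition 3:** The functional $q_j$ is nonnegative on $K_j$. For $H$ equal to a suitable constant times $\gamma\Lambda\Delta$, all pairs of remaining instances satisfy

$$\sum_j\Gamma_j\le H,\qquad\Big|\sum_j|\Gamma_j|-\sum_i|G_i|\Big|\le H. \tag{10}$$

**Proof:** For $u\in Z$ the difference

$$\langle q_j,\iota(u)\rangle-\big(c+\beta_i-\langle y_i-y_i^0,u-x_i^0\rangle\big)$$

lies between $k\sigma$ and $3\gamma|c+\beta_i|+8k\sigma$. The lower bound and (9) prove the first assertion. For the block used by $\theta'$ we have $0\le c-\alpha_i'\le\gamma|\alpha_i'|+2\sigma$. Thus (8) gives $|\Gamma_j-G_i|=O(\gamma|\alpha_i'|+\gamma|\beta_i|+\sigma)$. Sum over $i$ and use (7). Q.E.D.

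The next proposition is a version of Dudley's approximation argument [14] for unknown cones. Given a norm $\|\cdot\|$ on $R^k$, a *frame* is a basis $e_1,\dots,e_k$ of unit vectors with the largest possible absolute determinant. By Cramer's rule, the coefficients of any $q$ in this basis are at most $\|q\|$ in absolute value. Put $w(z)=\max_l|\langle e_l,z\rangle|$. Then $|\langle q,z\rangle|\le k\|q\|w(z)$.

**Proposition 4:** For any block, norm and $A\ge1$, there is a *test of accuracy* $A$ that uses $O(A^{(k-2)/2}\log(2A))$ probes and has the following property. Any two instances that give the same answers satisfy

$$\Gamma_j^-(\theta,\theta')\le k\|q_j\|\,w(z_j')/A. \tag{11}$$

**Proof:** For a compact convex set $Q\not\ni0$, probe $g_i$ at level $c$ on $\{u\in Z:\iota(u)\in\operatorname{cone}Q\}$. Say that $Q$ is *accepted* if a point is returned. An accepted set meets $K_j$, and a set that meets the ray through $z_j\ne0$ is always accepted.

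Use the numbers $\langle e_l,z\rangle$ as Euclidean coordinates, and put $\rho^2=1/(2A)$. Consider each accepted facet $\Phi$ of the cube $\{w\le1\}$. In its affine hull take a $\rho$-net of the concentric sphere of radius $\sqrt k+2$. The net has $O(A^{(k-2)/2})$ points. For each net point $v$, find by bisection an $r_v$ such that $\{z\in\Phi:|z-v|\le r\}$ is accepted for $r=r_v$ and not for $r=r_v-\rho^2$.

Let $\theta,\theta'$ give the same answers. We may assume $z_j'\ne0$. Then $z=z_j'/w(z_j')$ lies in an accepted facet $\Phi$. The compact convex set $S=K_j\cap\Phi$, which belongs to $\theta$, is nonempty, and every net point satisfies

$$\operatorname{dist}(v,S)\le r_v\le|v-z|+\rho^2.$$

Let $\tilde z$ be the point of $S$ nearest to $z$. If $\tilde z\ne z$, let $\nu$ be the unit vector along $z-\tilde z$. Choose $v$ within $\rho$ of the point where the ray from $z$ in direction $\nu$ meets the sphere. Then $s=\langle v-z,\nu\rangle\ge1$, and

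$$|v-z|\le s+\rho^2,\qquad\operatorname{dist}(v,S)\ge s+|z-\tilde z|.$$

Hence $w(z-\tilde z)\le|z-\tilde z|\le1/A$. Since $\langle q_j,\tilde z\rangle\ge0$, inequality (11) follows. Q.E.D.

For $A=1$, inequality (11) holds without any test. We group sweeps into *steps* of $\lambda^{O(1)}$ sweeps, so that in $a$ steps all blocks can simultaneously perform tests of accuracy $a^{2/(k-2)}$.

*Tracking.* The following procedure runs for $T$ steps, where $T\le n\Lambda^{O(1)}$. Let $E_t$ denote expectation over $\theta'$ under the law maintained after $t$ steps. Let $\zeta$ be a small constant times $H/n$, so that $\zeta\sum_j|q_j|\le H$. Block $j$ uses the norms

$$\|q\|_{j,t}=\zeta|q|+E_t|\langle q,z_j'\rangle| .$$

Let $v_t^{-k}$ be the absolute determinant of a frame for this norm.

Each block *starts* at time $0$. When it starts at a time $\tau$, it takes a frame $e_1,\dots,e_k$ for $\|\cdot\|_{j,\tau}$ and performs successive tests of $1,2,4,\dots$ steps in that frame. It abandons them and starts again at the first time $t$ at which

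$$M_t:=\frac1k\sum_l\|e_l\|_{j,t}\ge2\qquad\text{or}\qquad v_t\le v_\tau/2 .$$

Its *age* $a_j$ is the time since its latest start.

**Proposition 5:** Stop the tracking at a time $t$ drawn uniformly from $\{0,\dots,T-1\}$, and put $D(\theta)=\sum_j\|q_j\|_{j,t}$. Then:

a) Every instance $\theta$ consistent with the answers satisfies $E_t\Gamma_j^-\le O\big((1+a_j)^{-2/(k-2)}\big)\|q_j\|_{j,t}$.

b) For a constant $a_0$, every such instance satisfies $D\le4H+4\sum_{j:a_j<a_0}E_t\Gamma_j^-$.

c) If $u_j(\theta)\ge0$ and $\sum_ju_j(\theta)\le V$, then $U_a=\sum_{j:a_j<a}u_j$ satisfies $EU_a\le2\Lambda aV/T$ for every integer $a\ge1$.

**Proof:** Fix a block and omit its index from the norms. Let $\tau$ be its latest start, so that $M_t<2$ and $v_t>v_\tau/2$. Then $E_tw(z_j')\le kM_t\le2k$.

Any $q$ has a coefficient in the frame, say the first, of absolute value at least $\|q\|_\tau/k$. Therefore

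$$\frac{\|q\|_\tau}{k}\,v_\tau^{-k}\le|\det(q,e_2,\dots,e_k)|\le v_t^{-k}\|q\|_t(2k)^{k-1},$$

and $\|q\|_\tau=O(\|q\|_t)$. If $a_j\ge1$, a test of at least $(1+a_j)/4$ steps has been completed. Averaging (11) over $\theta'$ proves a).

By (10), $D\le2H+2\sum_jE_t\Gamma_j^-$. Choose $a_0$ so that the factor in a) is at most $1/4$ when $a_j\ge a_0$. Those blocks contribute at most $D/2$ to the right side, which proves b).

For c) we bound the number of starts. After a start at $\tau$, the process $M_t$ is a nonnegative martingale with $M_\tau=1$. The arithmetic-geometric mean inequality gives $v_t/v_\tau\le M_t$. Either condition for the next start $\tau'$ therefore implies

$$\sqrt{v_{\tau'}/v_\tau}\le0.95\,(1+M_{\tau'})/2 .$$

By optional stopping, the conditional expectation of $\sqrt{v_{\tau'}}\,\mathbf 1\{\tau'\le T\}$ is at most $0.95\sqrt{v_\tau}$. Since $\zeta\le v_t=O(1)$, the probability of $m$ further starts after time $0$ is $O(0.95^m\zeta^{-1/2})$.

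Now $\log(nT/\zeta)=O(\lambda+\log\Lambda)$. So with probability at least $1-1/T$, no block starts more than $\Lambda$ times in a complete run. In that event each block has age below $a$ at no more than $\Lambda a$ times. This proves c). Q.E.D.

**Proposition 6:** The bound on the spread can be reduced to $\Delta/2$ in $T\lambda^{O(1)}$ sweeps, with $O(\lambda+\log\Lambda)$ rare failure events, where

a) $T=N^{(k-2)/(2k-2)}\lambda^{O(1)}$ for every $k\ge3$;

b) $T=N^{(k-2)/(2k)}\lambda^{O(1)}$ for $k=3,4$.

**Proof:** It suffices to stop a tracking run with $D\lesssim H$, except in a rare event. We then discard the instances that violate this bound. We also accept failure if they make up more than half of the maintained law, which is again rare. By (10) the new spread is $\lesssim H\lesssim\gamma\Delta$, and we choose $\gamma$ to make it at most $\Delta/2$. In both cases below put $A=T^{2/(k-2)}$.

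a) Let $\|q\|_j=\zeta|q|+E|\langle q,z_j'\rangle|$ for the current law, and let $w_j$ come from a frame for this norm. Perform tests of accuracy $A$ in these frames, and then track.

Let $m_j$ be the maximum of $E_tw_j(z_j')$ over a complete run. Initially $w_j(z_j')$ has mean at most $k$, and it is always $O(1/\zeta)$. Doob's maximal inequality thus gives $Em_j\le\Lambda$. Also $E\sum_j\|q_j\|_j\lesssim\Delta$ by (10).

Put $u_j=(k\|q_j\|_jm_j/A)^{1/2}$. By the Markov and Cauchy-Schwarz inequalities, $\sum_ju_j\lesssim\sqrt{n\Delta/A}$ except in a rare event. By (11), $E_t\Gamma_j^-\le u_j^2$. Apply Proposition 5c) with $u_j$ set to zero on that rare event. Together with Proposition 5b) it gives, except in a rare event,

$$D\le4H+4U_{a_0}^2\lesssim H+\frac{n\Delta}{T^2A}.$$

The least $T$ with $T^2A\ge n/\gamma$ has the stated size and gives $D\lesssim H$.

b) Say that the law has *violation bound* $V$ if there are functions $u_j\ge0$ such that, on its support,

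$$\Gamma_j^-(\theta,\theta')\le u_j(\theta)+u_j(\theta'),\qquad\sum_ju_j(\theta)\le V.$$

Initially this holds with $V=O(n)$. Track, and put $d=H+V/T$. By Proposition 5b) and c),

$$ED\le4H+8EU_{a_0}\lesssim d.$$

Let $R$ be the set of instances consistent with the answers for which $D\le\Lambda\,ED$ and

$$U_a\le\Lambda^3ad\qquad\text{for }a=1,2,4,\dots$$

The last condition is automatic for $a\ge T$. Hence the event $\theta\notin R$ is rare. If $V\le TH$ we are finished. Otherwise $d\le2V/T$, and we show how to halve $V$.

The main point is that the bound on first moments extends to second moments. Let $\theta,\theta'\in R$ and $X=\sum_j|\Gamma_j|$. By (10), for $a=1,2,4,\dots$,

$$X\le5\Lambda^3ad+Y_a,\qquad Y_a=2\sum_{j:a_j\ge a}\Gamma_j^- .$$

Since $k\le4$, Proposition 5a) gives $E_tY_a\lesssim d/a$. So for fixed $\theta\in R$, the probability that $\theta'\in R$ and $X>6\Lambda^3ad$ is $\lesssim a^{-2}$. This probability is zero when $a\ge T$. Summing over the powers of two yields

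$$\sum_jE_t\big[\Gamma_j^2\,\mathbf 1_R(\theta')\big]\le E_t\big[X^2\,\mathbf 1_R(\theta')\big]\lesssim d^2. \tag{12}$$

Now define Euclidean norms by

$$\|q\|_j^2=\zeta^2|q|^2+E_t\big[\langle q,z_j'\rangle^2\,\mathbf 1_R(\theta')\big],$$

and let $w_j$ come from their frames. By (12), $\sum_j\|q_j\|_j^2\lesssim d^2$ on $R$. Also $E_t[w_j(z_j')^2\,\mathbf 1_R(\theta')]\le k$. Discard the instances outside $R$ and those with $\sum_jw_j(z_j)^2>\Lambda kn$. This is a rare event.

Perform tests of accuracy $A$ in these frames. By (11), the resulting law admits the functions

$$u_j=\frac kA\Big(\frac{\sqrt n}{d}\|q_j\|_j^2+\frac d{\sqrt n}\,w_j(z_j)^2\Big),$$

whose sum is $\lesssim\sqrt n\,d/A\lesssim V\sqrt n/(TA)$. Choose $T$ so that $TA=T^{k/(k-2)}$ is $\sqrt n$ times a sufficiently high fixed power of $\Lambda$. Then $V$ is halved. After $O(\lambda+\log\Lambda)$ repetitions we have $V\le TH$. Q.E.D.

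**Proposition 7:** For every fixed $k\ge3$,

$$S_k(N,\varepsilon)\le N^{\frac12-\frac1{2k-2}}\lambda^{O(1)}.$$

Moreover $S_3(N,\varepsilon)\le N^{1/6}\lambda^{O(1)}$ and $S_4(N,\varepsilon)\le N^{1/4}\lambda^{O(1)}$.

**Proof:** Apply the reduction to cones and Proposition 6 repeatedly. After $O(\lambda)$ repetitions the spread is at most $\Delta_0$. The probability of a failure along the way is $O(\lambda(\lambda+\log\Lambda)/\Lambda)\le1/6$. The final output fails with probability at most $1/6$. This holds for every initial law, so the minimax theorem applies. Q.E.D.

## 4. A Lower Bound for Terms of Three or More Variables

The construction encodes a pointer chasing problem [15]. Each step is protected by Shamir's secret sharing [16], and addresses are assigned by polynomials of low degree, as in the designs of [17]. The difficulty is that convex combinations of incorrect pointer sequences must not have small cost. The notation of this section is independent of Section 3.

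Fix $k\ge3$ and an integer $L\ge2$. Constants may now depend on both. Let $b$ be a large power of two, and put

$$T=b^L,\qquad M=b^3T,\qquad r=4L.$$

*A term that stores $M$ bits.* Choose $\rho$ of order $M^{-1/(k-2)}$ so that a maximal $3\rho$-separated set $\{e_{m,0}\}$ on the unit sphere of $R^{k-1}$ has at least $M$ points. Choose $e_{m,1}$ on the sphere at distance $\rho$ from $e_{m,0}$. With $\beta=\rho^2/2$, any two of these points have inner product at most $1-\beta$. Given bits $\xi_m$, with $\xi_m=0$ for $m>M$, define for $(s,u)\in R\times R^{k-1}$

$$n_m(s,u)=\langle e_{m,1-\xi_m},u\rangle-(1-\beta)s,\qquad f=\max\{0,\max_mn_m\}.$$

This function satisfies our Lipschitz condition. Call $(1,e_{m,\xi})$ the *claim* that bit $m$ equals $\xi$. The function $f$ vanishes at the origin and at all correct claims. The linear function $n_m$ equals $0$ at the correct claim about bit $m$, equals $\beta$ at the incorrect one, and is at least $-2$ at every other claim.

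For $u\ne0$ the inner maximum can be attained only when $e_{m,0}$ is within $5\rho$ of $u/|u|$. For $u=0$ it is attained at $m=1$. So an evaluation can be answered by reading $O(1)$ bits, whose positions depend only on the query point.

*Records.* Let $Q$ be the least power of two with $Q\ge b^2/\beta$. A *pointer* is an element of $GF(Q)\times\{1,\dots,M\}$, coded as a bit string. A *state* is an $r$-tuple of pointers. We identify the states with a field $\mathbb F$ of $2^\ell=(QM)^r$ elements, with bitwise addition. Note that $\ell=O(\log b)$.

There is one *record* $(t,h,p)$ for each time $0\le t<T$, *label* $h\in GF(b)^{L-1}$ and pointer $p$. The records hold independent, uniformly random polynomials over $\mathbb F$ of degree at most $Q/2$. The *secret* of a polynomial is its value at $0$. Its *shares* are its values at $Q$ fixed nonzero points, indexed by $u\in GF(Q)$. Any $Q/2$ shares are independent of the secret, even when chosen adaptively. Distinct polynomials differ in at least $Q/2$ shares.

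For a sufficiently large constant $c$, choose distinct polynomials $\psi_1,\dots,\psi_M$ over $GF(Q)$ of degree at most $c$ and with zero constant term. The terms of (1) are indexed by $(t,h,u,v,l)$, where $u,v\in GF(Q)$ and $1\le l\le\ell$. Bit $l$ of share $u$ of the record $(t,h,(a,m))$ is stored as bit $m$ of the term

$$(t,h,u,a+\psi_m(u),l).$$

This assigns each storage position exactly once. Two different records with the same time and label have at most $c\ell$ terms in common. The number of terms is

$$Tb^{L-1}Q^2\ell=O\big(b^{16}\,T^{2k/(k-2)}\big). \tag{13}$$

*Routes.* A *route* $\pi$ is any sequence $\pi_0,\dots,\pi_{T-1}$ of polynomials over $\mathbb F$ of degree at most $Q/2$. Its states are $s_0=0$ and $s_{t+1}=s_t+\pi_t(0)$. Its pointer $p_t$ is component number $t\bmod r$ of $s_t$.

Write $t$ in base $b$ with digits $t_1,\dots,t_L$, most significant first, and identify digits with elements of $GF(b)$. Let $t^{(j)}$ be $t$ with all digits after the $j$th replaced by zero. Define the *checkpoints*

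$$\chi_j(t)=(s_{t^{(1)}},\dots,s_{t^{(j)}}),\qquad1\le j\le L.$$

Since $\ell=O(\log b)$, for $c$ large enough we can assign to the tuples $\chi\in\mathbb F^j$ distinct polynomials $\Phi_\chi$ over $GF(b)$ of degree at most $c$. The label $h(t)$ of the route has components

$$h_j(t)=\Phi_{\chi_j(t)}(t_{j+1}),\qquad1\le j<L.$$

The route *visits* the record $(t,h(t),p_t)$ at time $t$. Define $x^\pi\in B^N$ as follows. In each term that stores a bit of a visited record, place the claim that this bit equals the corresponding bit of the shares of $\pi_t$. In all other terms place $0$.

Let $f_0$ be the indicator of the convex hull of all the $x^\pi$. It does not depend on the contents of the records. The *true route* $\pi^*$ takes at each time the polynomial held by the record it visits. Then $\min F=F(x^{\pi^*})=0$.

**Proposition 8:** For large $b$, every convex combination $x=\sum_\pi\mu_\pi x^\pi$ satisfies $F(x)\ge1-\mu_{\pi^*}$.

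**Proof:** In each term used by the true route, take the function $n_m$ for the bit that this route claims. The sum $\mathcal L$ of these functions is linear, $\mathcal L\le F$, and $\mathcal L(x^{\pi^*})=0$. It suffices to show that $\mathcal L(x^\pi)\ge1$ for $\pi\ne\pi^*$.

The terms belonging to time $t$ contribute as follows. If the labels of $\pi$ and $\pi^*$ differ, they contribute $0$. If the labels agree and the pointers differ, they contribute at least $-2c\ell$. If both agree, the contribution is nonnegative, and it is at least $\beta Q/2\ge b^2/2$ when $\pi_t\ne\pi_t^*$.

Call $t$ *synchronized* if $\chi_L(t)=\chi_L^*(t)$, and a *fault* if in addition $\pi_t\ne\pi_t^*$. At a synchronized time both routes visit the same record. Time $0$ is synchronized, and the first time at which the routes differ is a fault. Each entry of $\chi_L(t+1)$ is either the corresponding entry of $\chi_L(t)$ or $s_{t+1}$. Hence every maximal run of unsynchronized times immediately follows a fault.

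Such a run is a union of at most $2bL$ intervals, each obtained by fixing the first $j$ digits for some $j\ge1$. At the first time $\tau$ of such an interval, $\chi_j(\tau)$ determines $\chi_L(\tau)$, so $\chi_j(\tau)\ne\chi_j^*(\tau)$. It follows that $\chi_{j'}\ne\chi_{j'}^*$ throughout the interval for all $j'\ge j$.

For $j\le j'<L$, once $t_1,\dots,t_{j'}$ are fixed, at most $c$ values of $t_{j'+1}$ give $h_{j'}(t)=h_{j'}^*(t)$. So the labels agree at no more than $c^L$ times in the interval. Each run therefore contributes at least $-4bLc^{L+1}\ell=-O(b\log b)$. Each fault contributes at least $b^2/2$, and there is at least one fault. Q.E.D.

Now fix a deterministic algorithm that makes at most $T$ sweeps. Whenever a bit is read, we reveal its entire share. A record is *opened* when more than $Q/2$ of its shares have been read, and we then reveal its polynomial. For fixed $(t,h)$, at most $O(TQ^2\ell)$ shares are read. So the fraction of the $QM$ corresponding records that are ever opened is

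$$O(T\ell/M)\le b^{-2}. \tag{14}$$

**Proposition 9:** If the algorithm makes fewer than $T/r-1$ sweeps, it opens all the records of the true route with probability at most $1/T$.

**Proof:** Fix $t<T-r$, and let $\omega$ be the record visited by the true route at time $t$. Its address depends only on records of earlier times. Condition on the contents of all records other than $\omega$.

Let $O$ be the set of records opened up to and including the sweep that opens $\omega$, or in all sweeps if $\omega$ is never opened. The records opened in a sweep are determined before its answers are seen. Hence $O$ depends on at most $Q/2$ shares of $\omega$, and given $O$ the state $s_{t+1}^*$ is uniformly distributed.

Fix arbitrary labels for the times $t+1,\dots,t+r$, and follow the records from $s_{t+1}^*$ using these labels. Each successive pointer is a new component of $s_{t+1}^*$ plus a quantity determined by the preceding pointers. The $r$ pointers are therefore independent and uniform. By (14), all $r$ records lie in $O$ with probability at most $b^{-2r}$.

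The components $h_1,\dots,h_{L-2}$ of a route's label change only at multiples of $b$. Since $r\le b$, at most $b^{2L+r}$ label sequences are possible in this window. So the next $r$ true records all lie in $O$ with probability at most $b^{2L-r}=T^{-2}$.

Except with probability $1/T$, this happens for no $t<T-r$. If all true records are nevertheless opened, then each of them with $t<T-r$ is followed, within $r$ times, by one that is opened in a strictly later sweep. This requires at least $T/r-1$ sweeps. Q.E.D.

**Proposition 10:** For every fixed $k\ge3$ and $\delta>0$, and all sufficiently large $N$,

$$S_k(N,1/3)\ge N^{\frac12-\frac1k-\delta}.$$

**Proof:** By Proposition 8, a point with $F(x)\le1/3$ identifies the true route, as the route of weight at least $2/3$ in any representation of $x$. If some true record is unopened, the revealed information determines the first such record and leaves its secret uniformly distributed. By Proposition 9, a deterministic algorithm with fewer than $T/r-1$ sweeps thus succeeds with probability at most $1/T+2^{-\ell}<2/3$. Averaging extends this to randomized algorithms.

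Given $N$, take the largest $b$ for which the number of terms is at most $N$, and add zero terms as needed. By (13), $T\ge N^{(k-2)/(2k)-O(1/L)}$ for large $N$, with an absolute constant in the exponent. Choose $L$ large. Q.E.D.

Propositions 7 and 10 give the exact exponents $1/6$ for $k=3$ and $1/4$ for $k=4$. For $k\ge5$ they show that the exponent is $\frac12-\Theta(1/k)$ but do not determine it, because the second moment estimate (12) uses $k\le4$. We also do not know whether Proposition 7 can be attained in polynomial time, or whether Proposition 10 holds for a coupling given by a linear program of size nearly linear in $N$.
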